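# The Price of a Non-linear Link in Confidence Intervals for Granger Causality under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bedside data are collected with feedback: what is measured next depends on what has been seen so far. Wei, Xie, Josef and Kamaleswaran fit Granger causal graphs to such data with a Bernoulli generalized linear model. They propose to extend a linear-program confidence interval from the linear link to any monotone link. We determine how short any confidence interval can be for a covariate that is exactly orthogonal to all the others.

With $N$ bounded covariates and $T$ time steps, the linear link allows width of order $T^{-1/2}$ under any feedback. We consider links with slope bounded above and below and values bounded away from 0 and 1. For every non-affine $C^2$ link, including the logistic link, the minimax width over feedback designs has order $T^{-1/2}+(N/T)\log(1/\lambda)$. Here $\lambda$ is a lower bound on the Gram eigenvalues and lies between $N/T$ and a small constant. In the worst case, therefore, no method attains the parametric rate unless $T\gtrsim N^2$. For every link, smooth or not, with $\lambda$ a small constant and $T\ge N/\lambda$, the order is $T^{-1/2}+\omega(\sqrt{N/T})$, where $\omega(h)$ is the largest distance between the link and its chords on intervals of length at most $h$. The lower bounds come from a model with an edge whose data have exactly the same law as a mixture of models without it.

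## 1 Introduction

A Granger causal graph fitted to intensive care records helps a clinician only if its edges can be trusted. The usual certificate is a confidence interval (CI) that excludes zero. These records are not a designed experiment, however. Laboratory tests are ordered when someone is worried, so the covariates respond to earlier outcomes. We call this *feedback*, and a CI for this setting must remain valid in its presence.

Wei et al. [2021] model each node of such a graph by a Bernoulli generalized linear model (GLM) and estimate it by solving a variational inequality (VI). Following Juditsky et al. [2020], they obtain a CI for the linear link from a linear program (LP). It tolerates feedback, and for a covariate orthogonal to the others its width is $T^{-1/2}$ up to logarithms. For a non-linear link they suggest enclosing the link between two lines, but the resulting width need not tend to zero. Their $\ell_2$ error bound does give a shrinking interval, of width roughly $\sqrt{N/T}$. This leaves open whether a better method could match the linear link.

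We show that no method can, and we compute the loss. Assume that the link has slope bounded above and below and takes values bounded away from 0 and 1. Consider one covariate that is exactly orthogonal to the others.

- For each non-affine $C^2$ link, the minimax width has order $T^{-1/2}+(N/T)\log(1/\lambda)$, for Gram eigenvalue bounds $\lambda$ between $N/T$ and a small constant.
- For an arbitrary link, a small constant $\lambda$ and $T\ge N/\lambda$, it has order $T^{-1/2}+\omega(\sqrt{N/T})$, where $\omega$ measures how far the link departs from its chords.
- Both rates are attained by a linear constraint on corrected responses. Imposing one such constraint per covariate gives an LP-based CI for every linear form, with no orthogonality assumption.

The example behind the first lower bound has a clinical reading. About $N$ patients each have an unknown baseline risk, and one covariate tracks the clinician's current estimate of that risk. On the probability scale this estimate is a martingale. On the scale of the linear predictor it drifts, because the link is curved. The drift cannot be distinguished from a true effect of being early or late in one's stay, even when the early/late indicator is orthogonal to everything else.

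**Related work.** For adaptive linear regression, Khamaru et al. [2021] and Lattimore [2023] show that the error in one coordinate can grow with the dimension. Lin et al. [2023a] remove this growth when most covariates are fresh independent draws. Those lower bounds rely on correlation between the target and the other covariates; with exact orthogonality the linear model has no such penalty. Lin et al. [2023b] prove asymptotic normality in adaptive GLMs when the target covariate is randomized with known probabilities and a sufficiently accurate pilot estimator is available.

For independent data, the requirement $T\gg N^2$ is a known limitation of plug-in estimators [Portnoy, 1988]. Lin et al. [2024] call it the quadratic barrier and lower it to about $N^{3/2}$ with the jackknife. We show that under feedback it binds every estimator, even for an orthogonal covariate. To our knowledge, no such lower bound was known. Cai and Guo [2017] obtain a similar two-term rate in sparse linear regression, where it is caused by unknown correlations among covariates.

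Our construction builds on incidental parameters [Neyman and Scott, 1948] and on the classical equivalence of heterogeneity and contagion [Feller, 1943]. The closest modern result is that of Bonhomme et al. [2023]. They prove that feedback prevents point identification in most binary panel models of fixed length, and they compute identified sets numerically. Our target is an orthogonal covariate, our feedback rule is known, and our bounds give the order of the width in $N$ and $T$. The upper bound combines the working response of Nelder and Wedderburn [1972] with a standard PAC-Bayesian argument for martingales [Seldin et al., 2012].

## 2 Problem set-up

### 2.1 Discrete Hawkes network with feedback

**Model formulation.** The nodes of the network are estimated separately, so we fix one. Its responses $y_t\in\{0,1\}$ are adapted to a filtration $(\mathcal F_t)$ and satisfy

$$\mathbb P(y_t=1\mid\mathcal F_{t-1})=g(u_t),\qquad u_t=w_t^\top\theta\in I,\qquad t=1,\dots,T. \tag{1}$$

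The vector $w_t\in[-1,1]^N$ is $\mathcal F_{t-1}$-measurable. In Wei et al. [2021] it collects an intercept, static variables, lagged nodes and lagged exogenous series such as laboratory counts. A *design* is a rule that computes $w_t$ from earlier data. A parameter $\theta$ is *admissible* for a design if $u_t\in I$ almost surely for every $t$.

**Assumption 1.** The set $I$ is a compact interval of length $|I|>0$. The known link $g$ maps $I$ into $[\delta,1-\delta]$ for some $\delta>0$, and

$$0<m_g\le \frac{g(v)-g(u)}{v-u}\le M_g\qquad(u\ne v\text{ in }I).$$

Write $\mathbb W=T^{-1}\sum_t w_tw_t^\top$, let $\lambda_1$ be its smallest eigenvalue, and put $\|v\|_{\mathbb W}^2=v^\top\mathbb Wv$.

### 2.2 Balanced covariates and curvature

The target is $\alpha=\theta_1$, the coefficient of $x_t=w_{t1}$. With memory depth one, $\alpha=0$ means that the corresponding series does not Granger-cause the node. We call the data *balanced* on the event

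$$\mathcal B_\lambda=\{\lambda_1\ge\lambda,\ \ \mathbb W_{1k}=0\text{ for all }k\ne1\}.$$

On this event $T^{-1}\sum_t x_tu_t=\mathbb W_{11}\alpha$. For $g(u)=u$, Azuma's inequality then shows that $T^{-1}\sum_t x_ty_t$ estimates $\mathbb W_{11}\alpha$ within $O(T^{-1/2})$, whatever the feedback.

**Minimax half-width.** Let $\rho^*(N,T,\lambda)$ be the infimum of all $\rho$ with the following property: for every design, some estimator $\hat\alpha$ satisfies

$$\mathbb P_\theta\big(\mathcal B_\lambda\cap\{\mathbb W_{11}|\hat\alpha-\alpha|>\rho\}\big)\le0.05\quad\text{for all admissible }\theta. \tag{2}$$

Equivalently, there is a 95% CI with half-width at most $\rho/\mathbb W_{11}$ on $\mathcal B_\lambda$. The estimator may use knowledge of the design.

**Curvature modulus.** Define

$$\omega(h)=\max\big\{|pg(u)+(1-p)g(v)-g(pu+(1-p)v)|:\ u,v\in I,\ |u-v|\le h,\ 0\le p\le1\big\}.$$

This is a form of the second-order modulus of smoothness. It vanishes for affine links. As $h\to0$, it has order $h^2$ for non-affine $C^2$ links and order $h$ for links with a kink.

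## 3 Confidence interval via linear program

**Preliminaries.** Fix $\lambda\in(0,1]$ and a level $\beta\in(0,1)$, and set

$$\Gamma=N\log(e/\lambda)+2\log(6/\beta),\qquad h=\sqrt{\Gamma/T}.$$

Cut $I$ into $\lceil2|I|/h\rceil$ equal cells, or leave it as one cell if $h\ge|I|$. For $u\in\mathbb R$, let $s(u)\in[m_g,M_g]$ be the slope of the chord of $g$ on the cell nearest to $u$, with ties broken to the right.

**Estimation method.** Suppose $\lambda_1\ge\lambda$. Let $\hat\theta$ be the VI estimator [Juditsky and Nemirovski, 2019], which solves the variational inequality for

$$F(\vartheta)=\frac1T\sum_t w_t\big(g(w_t^\top\vartheta)-y_t\big)\quad\text{on}\quad\Theta=\{\vartheta:w_t^\top\vartheta\in I\text{ for all }t\}.$$

Put $\hat u_t=w_t^\top\hat\theta$ and $\tau_t^2=w_t^\top(T\mathbb W)^{-1}w_t$. With $Z$ standard normal, define the corrected responses

$$\tilde y_t=\hat u_t+\phi_t\big(y_t-g(\hat u_t)\big),\qquad \phi_t=\mathbb E_Z\frac1{s(\hat u_t+\tau_tZ)}.$$

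**Theorem 1 (Linear constraints for any link).** Under Assumption 1, for each $k\le N$, with probability at least $1-\beta$ either $\lambda_1<\lambda$ or

$$\Big|\frac1T\sum_t w_{tk}\big(\tilde y_t-w_t^\top\theta\big)\Big|\le\rho_\beta:=\frac1{m_g}\sqrt{\frac{\log(6/\beta)}{2T}}+\frac{18}{m_g}\Big(1+\frac1{m_g}\Big)^3\omega(h).$$

The proof is in Appendix A.1.

**Remarks.** (i) Take $\beta=\epsilon/N$. Minimize and maximize $a^\top\vartheta$ over

$$\Big\{\vartheta\in\Theta:\ \Big\|\mathbb W\vartheta-\frac1T\sum_t w_t\tilde y_t\Big\|_\infty\le\rho_\beta\Big\},$$

and report the whole line if $\lambda_1<\lambda$. These LPs cover $a^\top\theta$ simultaneously for all $a$ with probability at least $1-\epsilon$. When $\lambda_1\ge\lambda$, the half-width is at most $\rho_\beta\|\mathbb W^{-1}a\|_1$. For $g(u)=u$ we have $\tilde y_t=y_t$ and $\omega=0$.

(ii) Fixed linear envelopes give no such guarantee. Take a single constant covariate, with $g(\theta)$ strictly between the two envelopes. The relaxed constraints then eventually admit a fixed neighborhood of $\theta$, however large $T$ is.

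## 4 Non-asymptotic lower bound and minimax width

We treat two cases, each with its own separation $\eta$. In both, Assumption 1 holds and $N\ge6$.

**Case (a).** The link is arbitrary, $\lambda=\lambda_0$, $T\ge N/\lambda_0$, and $\eta=\omega(\sqrt{N/T})$. The constant $\lambda_0>0$ is sufficiently small. It and all other constants depend only on $\delta,m_g,M_g,|I|$.

**Case (b).** The link is $C^2$ and not affine, $N/T\le\lambda\le\lambda_g$, and $\eta=(N/T)\log(1/\lambda)$. The constant $\lambda_g>0$ is sufficiently small. It and all other constants depend only on $g$.

**Theorem 2 (An undetectable balanced edge).** In each case there are constants $c,C>0$ such that, whenever $\eta\ge CT^{-1/2}$, there exist a design, an admissible parameter $\theta^\star$ with $|\theta^\star_1|\ge c\eta$, and a prior $\pi$ on admissible parameters with $\theta_1=0$, for which:

1. the data $(w_t,y_t)_{t\le T}$ have exactly the same law under $\mathbb P_{\theta^\star}$ and under $\int\mathbb P_\theta\,\pi(d\theta)$;
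2. under this law, $\mathcal B_\lambda\cap\{\mathbb W_{11}\ge c\}$ has probability at least $0.9$.

**Theorem 3 (Minimax half-width).** In case (a),

$$\rho^*(N,T,\lambda_0)\asymp \frac1{\sqrt T}+\omega\Big(\sqrt{\frac NT}\Big).$$

In case (b),

$$\rho^*(N,T,\lambda)\asymp \frac1{\sqrt T}+\frac NT\log\frac1\lambda.$$

The proofs are in Appendices A.2–A.4.

**Remarks.** (i) The design in Theorem 2 consists of an intercept, the lag $y_{t-1}$ and $N-2$ bounded exogenous series. It is therefore an instance of model (2) of Wei et al. [2021] with one node and memory depth one.

(ii) For the logistic link and a small fixed $\lambda$, half-width $O(T^{-1/2})$ is attainable if and only if $T\gtrsim N^2$.

(iii) A link with a kink has $\rho^*\asymp\sqrt{N/T}$ in case (a). The constants are uniform over links, so this remains true after the kink is rounded off on a fine enough scale. Under slope bounds alone, the order $\sqrt{N/T}$ in the $\ell_2$ bound of Wei et al. [2021] thus cannot be improved even for one balanced coefficient.

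**The role of feedback.** For comparison, we check that the exponent $3/2$ known for independent data [Lin et al., 2024] is available for deterministic designs in the same class $\mathcal B_\lambda$.

**Proposition 1 (No feedback).** Let $g\in C^3(I)$ satisfy Assumption 1. Suppose that $w_1,\dots,w_T$ are deterministic, $\mathcal B_\lambda$ holds, and $N/(\lambda T)\le10^{-3}$. Then some estimator satisfies, for every admissible $\theta$,

$$\mathbb W_{11}\,\mathbb E|\hat\alpha-\alpha|\le C_g\Big[T^{-1/2}+\Big(\frac N{\lambda T}\Big)^{3/2}\Big].$$

For example, take the logistic link, a small fixed $\lambda$ and $N\asymp T^{2/3}$. The optimal width has order $T^{-1/2}$ without feedback and $T^{-1/3}$ with it.

## 5 Discussion

The LP-based interval extends to every link satisfying Assumption 1, at an additive cost set by the curvature of the link. For a balanced coefficient, in the two cases above, this cost cannot be reduced by more than a constant factor. A well-conditioned Gram matrix and exact covariate balance therefore do not by themselves justify standard errors of order $T^{-1/2}$.

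The lower bounds are worst-case statements about designs. They use feedback with long memory and a target covariate that is not randomized, so assumptions that exclude either feature may permit shorter intervals. We have not determined the optimal dependence on $\lambda$ for links that are not $C^2$, or the optimal width for unbalanced coefficients.

## A Technical details

Throughout, $\varepsilon_t=y_t-g(u_t)$ and $f=g^{-1}$. The positive constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

**Lemma 1.** Let $h>0$ be arbitrary, define $s$ as in Section 3, and write $\omega=\omega(h)$. For $z,z'\in\mathbb R$ and $u,v\in I$,

$$|s(z)-s(z')|\le\frac{18\omega}h\Big(1+\frac{|z-z'|}h\Big), \tag{3}$$

$$|g(u)-g(v)-s(z)(u-v)|\le2\omega+\frac{18\omega|u-v|}h\Big(1+\frac{|u-v|+|z-v|}h\Big). \tag{4}$$

Moreover, $\omega(kh)\le76k^2\omega(h)$ for $k\ge1$.

*Proof.* With one cell, $s$ is constant and (3) is trivial. Otherwise the cells have length between $h/3$ and $h/2$. The second difference of $g$ across two adjacent cells is at most $2\omega$ in absolute value, so adjacent slopes differ by at most $6\omega/h$. At most $1+3|z-z'|/h$ cell boundaries lie between $z$ and $z'$. This gives (3).

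The piecewise linear interpolant of $g$ is within $\omega$ of $g$ and has derivative $s$ almost everywhere. Integrating (3) between $v$ and $u$ gives (4).

On an interval of length at most $kh$, (4) with $z=v$ puts $g$ within $38k^2\omega$ of an affine function. The chord is within the same distance of that function, which proves the last claim. ∎

*Proof of Theorem 1.* We use three events, each failing with probability at most $\beta/3$, and draw conclusions on $\{\lambda_1\ge\lambda\}$.

*The pilot estimator.* Let $S=\sum_t\varepsilon_tw_t$. Each $\varepsilon_t$ is conditionally centered and lies in an interval of length one. The self-normalized inequality [Abbasi-Yadkori et al., 2011, Theorem 1] therefore gives, with probability at least $1-\beta/3$,

$$S^\top(T\lambda\,\mathrm{Id}+T\mathbb W)^{-1}S\le\tfrac14\big[\log\det(\mathrm{Id}+\mathbb W/\lambda)+2\log(3/\beta)\big]\le\Gamma/4.$$

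The last step uses $\operatorname{tr}\mathbb W\le N$. Hence $\|S/T\|_{\mathbb W^{-1}}\le h$ when $\lambda_1\ge\lambda$.

Since $F$ is continuous, the VI solution satisfies $\langle F(\hat\theta),\theta-\hat\theta\rangle\ge0$. Thus

$$m_g\|\hat\theta-\theta\|_{\mathbb W}^2\le\langle F(\hat\theta)-F(\theta),\hat\theta-\theta\rangle\le\langle S/T,\hat\theta-\theta\rangle,$$

and so

$$\|\hat\theta-\theta\|_{\mathbb W}\le h/m_g. \tag{5}$$

Note also that $\sum_t\tau_t^2=N\le\Gamma=Th^2$. We decompose

$$\tilde y_t-u_t=\frac{\varepsilon_t}{s(u_t)}+\varepsilon_t\Big(\phi_t-\frac1{s(u_t)}\Big)+\Big[\phi_t\big(g(u_t)-g(\hat u_t)\big)-(u_t-\hat u_t)\Big]$$

and bound the average of each term against $w_{tk}$.

*First term.* By the Azuma–Hoeffding inequality, it contributes at most $m_g^{-1}\sqrt{\log(6/\beta)/(2T)}$ with probability at least $1-\beta/3$.

*Second term.* It vanishes if $\omega=0$. Otherwise define, for each fixed $\vartheta\in\mathbb R^N$, the predictable sequence

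$$c_t(\vartheta)=\frac{m_g^2h^2}{18\omega}\,w_{tk}\Big(\frac1{s(w_t^\top\vartheta)}-\frac1{s(u_t)}\Big).$$

By (3), $|c_t(\vartheta)|\le h+|w_t^\top(\vartheta-\theta)|$. By Hoeffding's lemma, both variables

$$M_\pm(\vartheta)=\exp\Big(\pm\sum_tc_t(\vartheta)\varepsilon_t-\tfrac18\sum_tc_t(\vartheta)^2\Big)$$

have mean at most one. Let $\Pi=\mathcal N(\theta,(T\lambda)^{-1}\mathrm{Id})$. By Markov's inequality, both integrals $\int M_\pm\,d\Pi$ are at most $6/\beta$ with probability at least $1-\beta/3$. On that event the Donsker–Varadhan inequality gives, for every Gaussian law $Q$,

$$\Big|\int\sum_tc_t\varepsilon_t\,dQ\Big|\le\frac18\int\sum_tc_t^2\,dQ+\mathrm{KL}(Q\|\Pi)+\log\frac6\beta. \tag{6}$$

Take $Q=\mathcal N(\hat\theta,(T\mathbb W)^{-1})$, so that $\int s(w_t^\top\vartheta)^{-1}dQ=\phi_t$. By (5), the first term on the right of (6) is at most $\Gamma(2+m_g^{-2})/4$. Also,

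$$2\,\mathrm{KL}(Q\|\Pi)=\lambda\operatorname{tr}\mathbb W^{-1}-N+T\lambda\|\hat\theta-\theta\|_2^2+\log\det(\mathbb W/\lambda)\le\frac\Gamma{m_g^2}+N\log\frac1\lambda.$$

The right side of (6) is therefore at most $\Gamma(1+m_g^{-2})$. So the second term contributes at most $18\omega\, m_g^{-2}(1+m_g^{-2})$.

*Third term.* Put $d_t=|u_t-\hat u_t|/h$. Apply (4) with $u=u_t$, $v=\hat u_t$ and $z=\hat u_t+\tau_tZ$, divide by $s(z)$, and average over $Z$. The bracket is at most

$$\frac\omega{m_g}\big[2+18d_t(1+d_t+\tau_t/h)\big]$$

in absolute value. By (5) and Cauchy–Schwarz, its average over $t$ is at most $18\omega\, m_g^{-1}(1+m_g^{-1})^2$.

Adding the three bounds proves the theorem. ∎

### A.2 From one stay to a design

Let $n$ be the largest power of two not exceeding $N-5$, and put

$$m=\Big\lfloor\frac{\delta T}{32n}\Big\rfloor,\qquad L=4m.$$

We take $\lambda_0,\lambda_g\le\delta/64$. Then $m\asymp T/N$ and $nL\asymp T$, with constants depending only on $\delta$.

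A *stay* is the following experiment with $L$ rounds. Fix $[\nu-r,\nu+r]\subset I$ with $r>0$, and draw a hidden variable $B\in[-r,r]$. Round $j$ has a fixed number $x_j\in\{0,\pm1\}$. It also has numbers $\sigma_j,\ell_j$, determined by the earlier responses of the stay, with $|\sigma_j|+|\ell_j|\le1$. Given $B$ and the past, the response is Bernoulli with mean $g(\nu+r\ell_j+\sigma_jB)$.

Let $\mathbb E_j$ denote expectation given the responses before round $j$. Define $V_j$ by

$$g(\nu+r\ell_j+V_j)=\mathbb E_j\,g(\nu+r\ell_j+\sigma_jB). \tag{7}$$

Monotonicity gives $|V_j|\le r|\sigma_j|$. Put

$$R=\sum_jx_jV_j,\qquad X=\sum_jx_j^2,\qquad\Delta=\frac{\mathbb ER}{2X},$$

so that $|\Delta|\le r/2$. Call the stay *$(K,J)$-regular* if:

- **(S1)** Always $\sum x_j=\sum x_j\sigma_j=\sum x_j\ell_j=0$. Also $X\ge L/4$, and at least $L/4$ rounds have $\sigma_j=1$.
- **(S2)** $\mathbb E[R^2]\le KL$.
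- **(S3)** There are $J\ge1$ fixed disjoint pairs $\{j,j'\}$, each with $x_j=x_{j'}$, $\sigma_j=\sigma_{j'}=1$ and $\mathbb E(V_j-V_{j'})^2\ge r^2/K$.

**Lemma 2.** There are $c_1,C_1>0$, depending only on $K$ and $\delta$, with the following property. If a $(K,J)$-regular stay has $T\Delta^2\ge C_1$, then there exist a design, an admissible $\theta^\star$ with $\theta^\star_1=\Delta$, and a prior on admissible parameters with $\theta_1=0$, whose data laws coincide. Under this law, $\mathcal B_{c_1J/L}\cap\{\mathbb W_{11}\ge c_1\}$ has probability at least $0.9$.

*Proof.* *The design.* Write

$$w_t=(x_t,\ 1,\ y_{t-1},\ q_t,\ \ell_t,\ z_t,\ o_t),\qquad z_t\in\mathbb R^n,\quad o_t\in\mathbb R^{N-5-n},$$

with $y_0=0$. The coordinates $o_t$ only pad the dimension. Apart from the intercept and the lag, every coordinate is zero unless specified below.

A round with $y_{t-1}=1$ is *idle*. On the other rounds, play the following schedule until it is finished.

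1. *Calibration.* Take a Sylvester–Hadamard matrix of order $N'\in[N,2N)$. Assign its constant column to the intercept, and distinct other columns to $\ell$ and the coordinates of $o$. Run through its rows $\lfloor\delta T/(8N')\rfloor$ times.

2. *Stays.* Let $H_1,\dots,H_n$ be the rows of a Hadamard matrix of order $n$. Run $n$ stays in turn, each using only its own responses. In round $j$ of stay $i$, set
$$x=x_j,\qquad \ell=\ell_j,\qquad z=\sigma_jH_i,\qquad q=\frac{V_j-\Delta x_j}{2r}.$$
Let $R_i$ be the resulting value of $R$.

3. *Balancing.* Let $\kappa^2$ be the number $\sum_iR_i/(n\,\mathbb ER)-\frac12$, clipped to $[0,1]$. For $2nX$ rounds, let $x$ alternate between $\kappa$ and $-\kappa$, and set $q=-\Delta x/(2r)$.

All covariates lie in $[-1,1]$ and are functions of earlier responses. The schedule has at most $\delta T/2$ rounds.

*The parameters.* Every parameter has intercept $\nu$, coefficient $r$ on $\ell$, and coefficient zero on the lag and on $o$. On $(x,q,z)$, the parameter $\theta^\star$ has coefficients $(\Delta,2r,0)$. Under the prior these coefficients are

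$$\Big(0,\ 0,\ \frac1n\sum_iB_iH_i\Big),$$

where the $B_i$ are independent copies of $B$. All linear predictors lie in $[\nu-r,\nu+r]$, so all these parameters are admissible.

*Equality of laws.* Outside the stays, every parameter gives the predictor $\nu+r\ell_t$. In round $j$ of stay $i$, the parameter $\theta^\star$ gives $\nu+r\ell_j+V_j$, and a parameter drawn from the prior gives $\nu+r\ell_j+\sigma_jB_i$. The likelihood factorizes over the $B_i$, so the posterior of $B_i$ depends only on the responses of stay $i$. By (7), the two models assign the same probability to $y_t=1$ given every history. Their laws are therefore equal.

*A good event.* Continue the process beyond $T$ if necessary, until the schedule ends. Under the mixture, the $n$ stays are independent copies of the given stay. Let $D_i\in[0,4r^2J]$ be the sum of $(V_j-V_{j'})^2$ over the pairs of stay $i$. Chebyshev's inequality gives three facts.

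- Among the first $T$ rounds, at least $\delta T/2$ are idle and at least $\delta T/2$ are not, except with probability $C/T$. The schedule then ends by time $T$.
- No clipping occurs, except with probability $4\mathbb E[R^2]/(n(\mathbb ER)^2)\le C/(T\Delta^2)$.
- $\sum_iD_i\ge nJr^2/(2K)$, except with probability $16K/n$.

By (S1) and (S2), $\Delta^2\le4K/L$. Hence $1/T\le1/n\le C/(T\Delta^2)$. For large $C_1$, all three facts hold together with probability at least $0.9$. We work on that event.

*Balance.* The covariate $x$ vanishes whenever the lag or $o$ is non-zero. It is orthogonal to the intercept, $\ell$ and $z$ by (S1) and the alternation of signs. Finally,

$$2r\sum_tx_tq_t=\sum_iR_i-nX\Delta-2nX\kappa^2\Delta=\sum_iR_i-n\,\mathbb ER\,\big(\tfrac12+\kappa^2\big)=0.$$

Also $\mathbb W_{11}\ge nX/T\ge c$.

*Conditioning.* By balance, it suffices to bound $A=v^\top\mathbb Wv$ from below when $v=(0,v_0,v_y,v_q,v_\ell,v_z,v_o)$. The calibration rounds and the idle rounds give, respectively,

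$$v_0^2+v_\ell^2+\|v_o\|^2\le CA,\qquad (v_0+v_y)^2\le CA.$$

In the two rounds of a pair, the values of $w^\top v$ differ by $v_q(V_j-V_{j'})/(2r)$. Hence $TA\ge v_q^2\sum_iD_i/(8r^2)$, and so $v_q^2\le C(L/J)A$.

In a round of stay $i$ with $\sigma_j=1$, we have $H_i^\top v_z=w^\top v-v_0-v_qq$. Sum the squares over $L/4$ such rounds in each stay. Since $\sum_i(H_i^\top v_z)^2=n\|v_z\|^2$, this gives

$$\|v_z\|^2\le C(A+v_0^2+v_q^2).$$

Altogether $\|v\|^2\le C(L/J)A$, as required. ∎

### A.3 Proof of Theorem 2

In each case we construct a regular stay with $|\Delta|\ge c\eta$ and $c_1J/L\ge\lambda$. The constant $K$ will depend only on $\delta,m_g,M_g$, so $c_1$ is fixed before $\lambda_0$ or $\lambda_g$ is chosen. The hypothesis $\eta\ge CT^{-1/2}$ then allows us to apply Lemma 2.

**Case (b).** The function $f$ is $C^2$ and not affine. Choose $p_0$ and $\zeta_0,\chi>0$ so that $f''$ has constant sign and $|f''|\ge\chi$ on $[p_0-\zeta_0,p_0+\zeta_0]$. Put $\nu=f(p_0)$, and shrink $\zeta_0$ so that $[\nu-\zeta_0/m_g,\nu+\zeta_0/m_g]\subset I$.

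Let $J$ be an integer with

$$J\ge\zeta_0^{-2},\qquad m/J\ge e^{5/\delta}. \tag{8}$$

Put $\zeta=J^{-1/2}$ and $r=\zeta/m_g$. Draw $P$ from the density $\zeta^{-1}\cos^2(\pi(p-p_0)/(2\zeta))$ on $[p_0-\zeta,p_0+\zeta]$, and let $B=f(P)-\nu$.

Number the rounds $j=0,\dots,4m-1$. Set $\sigma_j=1$ and $\ell_j=0$ throughout, with $x_j=1$ for $j<2m$ and $x_j=-1$ afterwards. Then (S1) holds.

Given $P$, the responses are independent Bernoulli($P$) variables. The posterior mean $\hat p_j=\mathbb E_jP$ is a martingale, and $V_j=f(\hat p_j)-\nu$. Write $e_j=\mathbb E(P-\hat p_j)^2$, so that $\mathbb E(\hat p_k-\hat p_j)^2=e_j-e_k$ for $k\ge j$.

The van Trees inequality [Gill and Levit, 1995] applies to this smooth prior, which vanishes at its endpoints. It bounds $e_j$ below by the reciprocal of the sum of the mean Fisher information of the data, which is at most $2j/\delta$, and the Fisher information of the prior, which is $\pi^2J$. Comparison with the sample mean gives an upper bound. Thus

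$$e_j\ge\frac\delta{5(j+J)}\quad(j\ge0),\qquad e_j\le\frac1{4j}\quad(j\ge1),\qquad e_0\le1.$$

We have $R=\sum_{j<2m}[f(\hat p_j)-f(\hat p_{j+2m})]$. Expand $f(\hat p_{j+2m})$ about $\hat p_j$. The linear terms have mean zero, and the remainders all have the same sign. Therefore

$$|\mathbb ER|\ge\frac\chi2\sum_{j<2m}(e_j-e_{j+2m})\ge\frac\chi2\Big[\frac\delta5\log\Big(1+\frac{2m}J\Big)-\frac14\Big]\ge\frac{\chi\delta}{20}\log\frac mJ.$$

Minkowski's inequality gives $(\mathbb E[R^2])^{1/2}\le m_g^{-1}\sum_{j<2m}\sqrt{e_j}\le C\sqrt m$, which is (S2). For (S3), use the pairs $\{j,j+m\}$ with $0\le j<J$. By (8),

$$\mathbb E(V_j-V_{j+m})^2\ge\frac1{M_g^2}\Big(\frac\delta{10J}-\frac1{4m}\Big)\ge\frac{\delta m_g^2}{20M_g^2}\,r^2.$$

Now choose $J=\lceil\max(\zeta_0^{-2},\,4m\lambda/c_1)\rceil$, so that $c_1J/L\ge\lambda$. Since $\lambda\ge N/T$, we have $m\lambda\ge c$ and hence $J\le Cm\lambda$. For small enough $\lambda_g$, this gives both (8) and $m/J\ge\lambda^{-1/2}$. Consequently

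$$|\Delta|=\frac{|\mathbb ER|}{8m}\ge c\,\frac NT\log\frac1\lambda.$$

**Case (a).** Put $r^2=\delta/(32M_g^2m)$ and $D=\omega(2r)$. Lemma 1 gives $D\ge c\eta>0$. Take $\lambda_0$ small enough that $2r\le|I|$ and $m\ge2+8M_g/m_g$.

Choose $[a,b]\subset I$ with $b-a\le2r$, and a point $u^*\in(a,b)$ at which $g$ is at distance $D$ from its chord over $[a,b]$. Choose $\varsigma\in\{\pm1\}$ so that $\psi=\varsigma(\text{chord}-g)$ satisfies $\psi(u^*)=D$. Then $\psi\le D$ on $[a,b]$ and $\psi(a)=\psi(b)=0$. Pick $\nu$ with $[a,b]\subset[\nu-r,\nu+r]\subset I$.

Let $B=r\xi$ for a uniform random sign $\xi$. Put $\mu_j=\mathbb E_j\xi\in(-1,1)$ and $U_j=\nu+r\ell_j+r\sigma_j\xi$. Number the rounds $1,\dots,4m$ and define them as follows.

- For $j<m$, set $x_j=1$ and choose $\ell_j$ so that $U_j=u^*+r\sigma_j(\xi-\mu_j)$. Take $\sigma_j$ negative if $\sum_{k<j}\sigma_k>0$, and positive otherwise. Make $|\sigma_j|$ as large as possible subject to both values of $U_j$ lying in $[a,b]$. This ensures $|\sigma_j|+|\ell_j|\le1$ and keeps the partial sums of $\sigma$ in $[-1,1]$.
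- For $j=m$, set $x_j=1$, $\ell_j=0$ and $\sigma_j=-\sum_{k<m}\sigma_k$.
- For $m<j\le2m$, set $x_j=-1$, $\sigma_j=0$ and $\ell_j=\ell_{j-m}$.
- For $j>2m$, set $x_j=0$, $\sigma_j=1$ and $\ell_j=0$.

Condition (S1) is immediate. Also $|R|\le mr$, which gives (S2).

Let $p_\pm$ be the two values of $g(U_j)$, and let $\hat p=\mathbb E_jg(U_j)$. Since the response is binary, its linear regression on $\xi$ has covariance $(1-\mu_j^2)(p_+-p_-)/2$, and

$$\mathbb E_j(\mu_{j+1}-\mu_j)^2=\frac{(1-\mu_j^2)^2(p_+-p_-)^2}{4\hat p(1-\hat p)}. \tag{9}$$

This is at most $2M_g^2r^2/\delta=1/(16m)$. Hence $\mathbb E\mu_j^2\le1/4$ and $\mathbb E|\mu_j|\le1/2$ throughout the stay.

For $j>2m$, the expectation of (9) is at least $(9/16)\cdot4m_g^2r^2\ge2m_g^2r^2$. In these rounds (7) also gives $|V_j-V_{j'}|\ge(m_gr/M_g)|\mu_j-\mu_{j'}|$. So the pairs $\{j,j+m\}$ with $2m<j\le3m$ satisfy

$$\mathbb E(V_j-V_{j+m})^2\ge\frac{\delta m_g^4}{16M_g^4}\,r^2.$$

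This is (S3) with $J=m$. We take $\lambda_0\le c_1/4$.

It remains to bound $\mathbb ER$. Let $G_j=V_j-r\sigma_j\mu_j$, so that $g(\mathbb E_jU_j+G_j)=\mathbb E_jg(U_j)$. Since

$$\sum_{j\le m}\mathbb E[\sigma_j\mu_j]=\mathbb E\Big[\xi\sum_{j\le m}\sigma_j\Big]=0,$$

we have $\mathbb ER=\sum_{j\le m}\mathbb EG_j$.

For $j<m$, we have $\mathbb E_jU_j=u^*$, and one value of $U_j$ is an endpoint of $[a,b]$. Therefore

$$\varsigma\big[\mathbb E_jg(U_j)-g(u^*)\big]=D-\mathbb E_j\psi(U_j)\ge\frac{1-|\mu_j|}2\,D,$$

and $\varsigma\,\mathbb EG_j\ge D/(4M_g)$. For the remaining round, the definition of $\omega$ gives $|G_m|\le D/m_g$. Thus

$$\varsigma\,\mathbb ER\ge\frac{(m-1)D}{4M_g}-\frac D{m_g}\ge\frac{mD}{8M_g}.$$

As $X=2m$, we obtain $|\Delta|\ge D/(32M_g)\ge c\eta$. ∎

### A.4 Proof of Theorem 3

*Upper bounds.* Apply Theorem 1 with $k=1$ and $\beta=0.05$. The estimator $\hat\alpha=\sum_tx_t\tilde y_t/(T\mathbb W_{11})$ satisfies (2) with $\rho=\rho_\beta$. In case (a), Lemma 1 gives $\omega(h)\le C\omega(\sqrt{N/T})$. In case (b), $\omega(h)\le\|g''\|_\infty h^2/8\le C\eta$.

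*The term $T^{-1/2}$.* Take $N$ distinct columns of a Sylvester–Hadamard matrix of order $N'\in[N,2N)$, with the constant column as the intercept and another column as $x$. Run through its rows $\lfloor T/N'\rfloor$ times, and keep only the intercept in the remaining rounds. Then $\mathbb W$ is diagonal with entries in $[1/2,1]$.

Let the intercept be the midpoint of $I$, let $\alpha\in\{0,c/\sqrt T\}$, and set the other coefficients to zero. The two laws have Kullback–Leibler divergence at most $2M_g^2c^2/\delta$. For small $c$, both parameters are admissible and Pinsker's inequality bounds the total variation distance by $1/2$. An estimator satisfying (2) with $\rho<c/(4\sqrt T)$ would force this distance to be at least $0.9$. Hence $\rho^*\ge c/(4\sqrt T)$.

*The term $\eta$.* If $\eta<CT^{-1/2}$, the previous bound suffices. Otherwise take the design of Theorem 2, with its constant $c$, and suppose that (2) holds. Since the two laws coincide, with probability at least $0.9-0.05-0.05>0$ we have simultaneously

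$$\mathbb W_{11}\ge c,\qquad \mathbb W_{11}|\hat\alpha|\le\rho,\qquad \mathbb W_{11}|\hat\alpha-\theta^\star_1|\le\rho.$$

Hence $\rho\ge c^2\eta/2$. ∎

### A.5 Proof of Proposition 1

We use two independent pilot estimators, as in the cross-fitting of Newey and Robins [2018]. Extend $g$ to a $C^3$ function on $\mathbb R$ with $m_g/2\le g'\le2M_g$ and bounded $g''$ and $g'''$. Put $\tau^2=N/(\lambda T)$.

*Three folds.* Corollary 1.5 of Marcus et al. [2015] states that if $\sum_tv_tv_t^\top=\mathrm{Id}$ and $\|v_t\|\le\tau$, then the indices can be split into $k$ sets whose partial sums each have norm at most $(k^{-1/2}+\tau)^2$. Apply this with $k=3$ and $v_t=(T\mathbb W)^{-1/2}w_t$. Each partial sum has norm at most $3/8$. The folds $S_1,S_2,S_3$ therefore satisfy $\sum_{S_j}w_tw_t^\top\succeq T\mathbb W/4$.

*The pilots.* Let $\hat\theta^j$ be the root of the strongly monotone field $F_j(\vartheta)=\sum_{S_j}w_t(g(w_t^\top\vartheta)-y_t)$. Write $\hat\theta^j-\theta=\xi^j+b^j$, where

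$$\xi^j=\Big(\sum_{S_j}g'(u_t)w_tw_t^\top\Big)^{-1}\sum_{S_j}\varepsilon_tw_t.$$

For fixed $v$, the variable $v^\top\xi^j$ is centered and sub-Gaussian, with variance proxy at most $Cv^\top(T\mathbb W)^{-1}v$. In particular, $\mathbb E(w_t^\top\xi^j)^4\le C\tau^4$.

Taylor's theorem gives $F_j(\theta+\xi^j)=\sum_{S_j}w_tr_t$ with $|r_t|\le C(w_t^\top\xi^j)^2$. Strong monotonicity and Cauchy–Schwarz then give $\|b^j\|_{\mathbb W}^2\le CT^{-1}\sum_{S_j} r_t^2$. Hence $\mathbb E\|b^j\|_{\mathbb W}^2\le C\tau^4$.

*The estimator.* For $t\in S_3$, put $p_t=g(u_t)$ and $p_t^j=g(w_t^\top\hat\theta^j)$. With brackets denoting divided differences, define

$$\tilde y_t=f(p_t^1)+f[p_t^1,p_t^2]\,(y_t-p_t^1).$$

Treat the other folds cyclically, and set $\hat\alpha=\sum_tx_t\tilde y_t/(T\mathbb W_{11})$. By balance and symmetry, it suffices to bound $T^{-1}\sum_{S_3}x_t(\tilde y_t-u_t)$. Newton's interpolation formula gives

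$$\tilde y_t-u_t=f[p_t^1,p_t^2]\,\varepsilon_t-f[p_t^1,p_t^2,p_t]\,(p_t-p_t^1)(p_t-p_t^2).$$

The first term is centered given $S_1$ and $S_2$, and contributes $O(T^{-1/2})$ in mean absolute value.

For the second term, let $d_t^j=w_t^\top(\xi^j+b^j)$ and $\Psi(d)=\min(d^2,|d|^3)$. The term equals $d_t^1d_t^2$ times a bounded Lipschitz function of $(d_t^1,d_t^2)$. It can therefore be written as

$$k_td_t^1d_t^2+O\big(\Psi(d_t^1)+\Psi(d_t^2)\big),$$

with bounded deterministic $k_t$. Since $\Psi(a+b)\le8|a|^3+4b^2$, the remainder contributes $O(\tau^3)$. By Cauchy–Schwarz, replacing each $d_t^j$ by $w_t^\top\xi^j$ also costs $O(\tau^3)$.

What remains is $v^\top\xi^2$, where $v=T^{-1}\sum_{S_3}x_tk_t(w_t^\top\xi^1)w_t$. The vector $v$ is independent of $\xi^2$, and $\|v\|_{\mathbb W^{-1}}\le C\|\xi^1\|_{\mathbb W}$. Thus $\mathbb E(v^\top\xi^2)^2\le C\tau^2/T$, which completes the proof. ∎
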